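# Regret Bound by Variation Needs More Than One Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Mahdavi, Jin and Zhu (2011) proved an $O(\sqrt V)$ regret bound, where $V$ is the sequential variation of the costs. Their algorithms carry two vectors of $\mathbb R^d$ between trials instead of one. We determine how much of the second vector can be dropped.

We first show that every continuously updated algorithm that stores $d$ real numbers has regret $\Omega((T/d)^{1/12}\sqrt V)$, even for linear costs. We then give an algorithm on the unit ball that stores $d+1$ real numbers and has a variation bound independent of $T$. The memory threshold is therefore exactly $d+1$.

For learners that know the cumulative cost and $b$ further bits about the past, we show that the minimax regret is $\Theta(\sqrt{\min\{T,V+d/b\}})$. In particular, Follow the Regularized Leader has regret $\Omega(\sqrt T)$ at variation $1$, whatever its regularizers.

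## 1 Introduction

In online convex optimization (Zinkevich, 2003), a learner chooses a point $x_t$ at trial $t$ and then pays $c_t(x_t)$ for a convex function $c_t$. Our decision set is the Euclidean unit ball $\mathcal B\subset\mathbb R^d$, and
$$\mathrm{regret}=\sum_{t=1}^Tc_t(x_t)-\min_{x\in\mathcal B}\sum_{t=1}^Tc_t(x).$$
Gradient descent and Follow the Regularized Leader (FTRL) achieve regret $O(\sqrt T)$ while storing one vector. Hazan and Kale (2010) showed that, for linear costs, FTRL also adapts to the total variation of the cost vectors around their mean.

Yang et al. (2011) obtained a stronger kind of bound by keeping search points $z_t$ alongside the decisions $x_t$. They attribute the improvement to this second sequence. We ask whether some other algorithm could do without it.

### 1.1 Algorithms with Two Sequences

For $L$-smooth costs, Yang et al. (2011) prove
$$\mathrm{regret}\le\max\Big(L,\sqrt{\mathrm{EVAR}_T}\Big),\qquad \mathrm{EVAR}_T=\sum_{t=1}^{T}\|\nabla c_t(z_{t-1})-\nabla c_{t-1}(z_{t-1})\|^2,\tag{1}$$
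where $c_0=0$. The method was developed by Chiang et al. (2012) and Rakhlin and Sridharan (2013), and is now called optimism. It has been extended to dynamic regret (Zhao et al., 2024), Hölder smoothness (Zhao et al., 2025) and unbounded domains (Zhao et al., 2026). All of these algorithms retain a prediction of the next gradient, or an equivalent second point.

### 1.2 Algorithms with One Sequence

The closest earlier results are the lower bounds of order $\min\{V,\sqrt T\}$ for gradient descent (Chiang et al., 2012) and for FTRL (Yang et al., 2014). Each concerns one algorithm, and each gives only a constant when $V$ is constant.

Gofer and Mansour (2016) bound the anytime regret from below in terms of the quadratic variation, for learners that follow the gradient of a sufficiently regular concave potential. Guzmán et al. (2021) give best-case lower bounds for FTRL with changing regularizers. These arguments depend on the form of the update.

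Memory has also been studied in bits, for convex optimization (Woodworth and Srebro, 2019) and for experts (Peng and Rubinstein, 2023), and in stored vectors, for splitting methods (Ryu, 2020). We know of no earlier result that separates the memory needed for (1) from the memory needed for regret $O(\sqrt T)$.

The table states our results for linear costs of norm at most $1$, with $d\ge2$, $1\le k\le d$ and $1\le V\le T^{2/3}$.

| Carried between trials | Regret | Source |
|---|---|---|
| cumulative cost only | $\Theta(\sqrt T)$ | Theorem 1 |
| cumulative cost and $b$ bits | $\Theta(\sqrt{\min\{T,V+d/b\}})$ | Theorem 1 |
| any $d$ reals, continuously updated | $\Omega((T/d)^{1/12}\sqrt V)$ | Theorem 2 |
| $d+k$ reals, continuously updated | $O((d/k)\sqrt V)$ | Theorem 3 |
| $2d$ reals | $O(\sqrt V)$ | Yang et al. (2011) |

Section 2 presents the two lower bounds and then the algorithm. Section 3 lists what remains open. The appendices contain a technical lemma and the upper bound in Theorem 1.

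## 2 Lower Bounds and Main Results

Both lower bounds use linear costs $c_t(x)=f_t^\top x$. With $F_t=f_1+\dots+f_t$,
$$\mathrm{regret}=\sum_{t=1}^Tf_t^\top x_t+\|F_T\|.$$
Let $\mathcal C(T,V)$ be the set of sequences with $\|f_t\|\le1$ and $\sum_{t=1}^T\|f_t-f_{t-1}\|^2\le V$, where $f_0=0$. This sum equals $\mathrm{EVAR}_T$. Sequences are fixed before play, and the learner may know $T$ and $V$.

We consider two classes of algorithms.

- A **$b$-bit leader algorithm** predicts $x_t=Q_t(F_{t-1},m_t,\omega)$. Here $\omega$ is a random seed, and the message $m_t\in\{0,1\}^b$ is a function of $f_1,\dots,f_{t-1}$ and $\omega$. The maps need only be measurable.
- An **$m$-register algorithm** has a state space $\mathcal S\subseteq\mathbb R^m$ and a fixed initial state $s_0$. It predicts $x_t=Q_t(s_{t-1})$ and updates $s_t=U_t(s_{t-1},f_t)$. Each $U_t:\mathcal S\times\mathcal B\to\mathcal S$ is continuous, and each $Q_t$ is arbitrary.

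**Remark:** The state holds everything that passes from one trial to the next, including the pending decision. Any continuous rule $x_{t+1}=U_t(x_t,f_t)$ uses $d$ registers, and so does FTRL. The algorithms behind (1) use $2d$. Some regularity of $U_t$ is needed for the count to be meaningful, since a discontinuous map can pack two reals into one.

We will use the following consequence of Hölder's inequality:
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{2}$$
For $u$ uniform on the unit sphere of $\mathbb R^d$, it gives
$$\mathbb E|a^\top u|\ge\|a\|/\sqrt{3d}.\tag{3}$$

It also gives the standard lower bound. For $0<V\le T$, play $\lceil V\rceil$ costs $\pm\frac12\sqrt{V/\lceil V\rceil}\,e_1$ with independent uniform signs, followed by zeros. This sequence lies in $\mathcal C(T,V)$, and every algorithm has
$$\mathbb E[\mathrm{regret}]=\mathbb E\|F_T\|\ge\sqrt{V/12}.\tag{4}$$

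### 2.1 A Tight Bound for Leader Algorithms

**Theorem 1.** *Let $d\ge2$, $b\ge0$ and $1\le V\le T$. The minimax expected regret of $b$-bit leader algorithms over $\mathcal C(T,V)$ is, up to absolute constants,*
$$\sqrt{\min\{T,\;V+d/b\}},$$
*where $d/0=\infty$. For $b=0$, every such algorithm has expected regret at least $\sqrt{T/32}$ on some sequence in $\mathcal C(T,1)$.*

**Remark:** On $\mathcal C(T,1)$, the algorithm behind (1) has regret at most $1$. The case $b=0$ includes FTRL with any sequence of regularizers fixed in advance, and Follow the Perturbed Leader. In the example below, the inner products $f_s^\top f_t$ are deterministic. The lower bound therefore also covers step sizes that adapt to the observed norms or variations.

We use costs orthogonal to their running sum, an idea from Abernethy et al. (2008). Such costs can be placed on a spiral of bounded variation, and a point of a randomly rotated spiral does not reveal which way the spiral turns.

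**Lemma 1.** *For every $n\ge1$ there is a finitely supported random path $W_0=0,W_1,\dots,W_n$ in $\mathbb C$, together with a uniform sign $\sigma$, with the following properties. Write $\phi_t=W_t-W_{t-1}$ and $\phi_0=0$.*

1. *$\mathbb E\phi_1=0$. For $t\ge2$, the sign $\sigma$ is independent of $W_{t-1}$, and $\phi_t=i\sigma\tau_tW_{t-1}$ for a constant $\tau_t>0$.*
2. *Always $|\phi_t|\le1$, $|W_t|\le\sqrt n$ and $\sum_{t=1}^n|\phi_t-\phi_{t-1}|^2\le3$.*
3. *Always $|W_n|^2\ge n/2$. Moreover, $\mathbb E(\operatorname{Re}W_n)^2\ge n/4$.*

*Proof.* Put $Z_0=0$ and $Z_1=n^{-1/2}$. For $t\ge2$, put $Z_t=(1+i\tau_t)Z_{t-1}$ with $\tau_t=\sqrt{2/(t-1)}$. Let $a_t=Z_t-Z_{t-1}$. Direct calculation gives
$$|Z_t|^2=\frac{t(t+1)}{2n},\qquad|a_t|^2=\frac tn,\qquad \operatorname{Re}(a_{t+1}\bar a_t)=\tau_{t+1}|Z_{t-1}||a_t|=\frac{\sqrt{t(t-1)}}n.$$
Hence
$$|a_{t+1}-a_t|^2=\frac{2t+1-2\sqrt{t(t-1)}}n\le\frac3n.$$
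Since $|a_1|^2=1/n$, the variation is strictly less than $3$. Also $|Z_n|^2>n/2$.

Decrease each $\tau_t$ slightly so that $\arctan\tau_t$ is a rational multiple of $\pi$. The two strict inequalities persist, and no $|Z_t|$ or $|a_t|$ increases. Choose $K\ge3$ such that $Z_t/|Z_t|$ is a $K$-th root of unity for every $t\ge1$.

Draw a uniform $K$-th root of unity $\zeta$, independent of $\sigma$. Set $W_t=\zeta Z_t$ if $\sigma=1$, and $W_t=\zeta\bar Z_t$ otherwise. For $t\ge1$ and either value of $\sigma$, the point $W_t/|Z_t|$ is a uniform $K$-th root of unity. This proves the independence claim. The two claims about expectations follow from $\mathbb E\zeta=\mathbb E\zeta^2=0$. ∎

*Proof of Theorem 1.* The upper bound is proved in Appendix B. For the lower bound, let $\ell=\lfloor d/2\rfloor$ and $n=\min\{T,\lceil\ell/(16b)\rceil\}$, with $n=T$ if $b=0$. Take $\ell$ independent copies of the path in Lemma 1. Regarding $\mathbb C^\ell$ as a subspace of $\mathbb R^d$, set
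$$F_t=\frac1{2\sqrt\ell}\big(W_t^{(1)},\dots,W_t^{(\ell)}\big)\quad(t\le n),$$
and $f_t=0$ for $t>n$. The variation is at most $(3+1)/4=1$, and $\|F_T\|\ge\sqrt{n/8}$.

The expected loss at trial $1$ is zero. For $2\le t\le n$, condition on $F_{t-1}$ and $\omega$. Then $f_t=\sum_j\sigma_jp_j$, where the $\sigma_j$ are independent uniform signs and the $p_j$ are fixed orthogonal vectors of norm at most $1/(2\sqrt\ell)$. So for each fixed $x\in\mathcal B$, the variable $f_t^\top x$ is centered and sub-Gaussian with variance proxy $1/(4\ell)$.

Under this conditioning, $x_t$ takes at most $2^b$ values. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E[f_t^\top x_t]\ge-\sqrt{\frac{2\ln 2^b}{4\ell}}\ge-\sqrt{\frac b{2\ell}}.$$
Since $(n-1)b\le\ell/16$,
$$\mathbb E[\mathrm{regret}]\ge\sqrt{n/8}-(n-1)\sqrt{b/(2\ell)}\ge\sqrt{n/32}.$$
Combining this with (4) and $\ell\ge d/3$ completes the proof. ∎

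### 2.2 A Lower Bound for All Algorithms with One Sequence

An algorithm with $d$ registers need not store the cumulative cost. It may discount it, project it, or mix it nonlinearly with recent costs, and it may do so differently at every trial. None of this yields a variation bound.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $d,T\ge1$ and $0<V\le T^{2/3}$, every $d$-register algorithm has*
$$\mathrm{regret}\ge c\,(T/d)^{1/12}\sqrt V$$
*on some sequence in $\mathcal C(T,V)$.*

**Remark:** The proof makes the learner's expected loss exactly zero, whatever the maps $Q_t$ are. It therefore allows predictions outside $\mathcal B$. It also applies to any decision set containing a ball of radius $r_0$, with the bound multiplied by $r_0$.

The proof rests on a dichotomy. If two histories with noticeably different sums lead to the same state, the adversary can move $F_T$ without the learner's knowledge. If no such histories exist, all $d$ registers are occupied by the sum, and the adversary can make the learner behave like a leader algorithm.

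Let $n=\lfloor(T/(2d))^{1/6}\rfloor$. If $n<16$, the theorem follows from (4), so assume $n\ge16$. Put
$$N=dn^5,\qquad r=3\sqrt n,\qquad\lambda=\sqrt{V/(71N)}.$$
Since $dn^4\ge T^{2/3}/3$, we have $\lambda r\le1$. For the rest of this subsection we measure costs in units of $\lambda$. It suffices to find costs of norm at most $r$, with variation at most $71N$, that force regret $\Omega(\sqrt{nN})$.

Divide the first $N(n+1)\le T$ trials into $N$ blocks of length $n+1$. Fix a block and the state in which the learner enters it, and number the trials within the block.

- For $1\le t\le n$, let $R_t(F)$ be the state after the $t$ costs $0,\dots,0,F$.
- For $2\le t\le n$, let $H_t(F,f)$ be the state after the $t$ costs $0,\dots,0,F,f$.

The map $H_t$ is continuous and $R_t(F)=H_t(0,F)$. A learner in state $R_{t-1}(F)$ that receives $f$ moves to $H_t(F,f)$.

We call the block **leaky** if there are $t\in\{2,\dots,n\}$ and $F^\pm,f^\pm\in r\mathcal B$ such that
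$$H_t(F^+,f^+)=H_t(F^-,f^-),\qquad\|F^++f^+-F^--f^-\|\ge1/n.\tag{5}$$

We use Borsuk's theorem in the following form (Deimling, 1985, Theorem 4.1). A continuous odd map from a closed ball centered at $0\in\mathbb R^d$ into $\mathbb R^d$, with no zero on the boundary, has odd Brouwer degree at $0$. Its use against continuous encodings is familiar from nonlinear approximation (DeVore et al., 1989).

**Lemma 2.** *Suppose that the block is not leaky. If $2\le t\le n$ and $\|F\|+\|f\|+1/n\le r$, there is a vector $w$ with $\|w\|\le1/n$ and*
$$H_t(F,f+w)=R_t(F+f).$$

*Proof.* Put $Y=F+f$. For $\|w\|\le1/n$ and $a\in[0,1]$, define
$$\Phi_a(w)=H_t(aF,\;Y-aF+w)-H_t(0,Y),$$
$$\Psi_a(w)=H_t(0,Y+w)-H_t(0,Y-aw).$$
All arguments of $H_t$ lie in $r\mathcal B$. The two histories compared in $\Phi_a$ have sums that differ by $w$. Those compared in $\Psi_a$ have sums that differ by $(1+a)w$. Since the block is not leaky, neither map vanishes when $\|w\|=1/n$.

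Now $\Phi_0=\Psi_0$, and $\Psi_1$ is odd. These maps take values in $\mathbb R^d$, so homotopy invariance and Borsuk's theorem show that $\Phi_1$ has odd degree. Hence $\Phi_1$ has a zero. ∎

*Proof of Theorem 2.* Draw a uniform unit vector $u\in\mathbb R^d$ once, at the start. All other random choices are fresh in each block and independent of $u$. We call them the *coins*.

Each block is played in one of the two ways below. In both, the final state depends only on the entering state and the coins. By induction, the entering state of every block is determined by the earlier coins. In analyzing a block we condition on those coins, so that $u$ is still uniform.

**Leaky blocks.** Fix a solution of (5) and let
$$\Delta=\tfrac12(F^++f^+-F^--f^-).$$
Draw independent uniform signs $\alpha,\beta,\epsilon'$. Set $\epsilon=\operatorname{sign}(\Delta^\top u)$ if $\alpha=\beta=1$, and $\epsilon=\epsilon'$ otherwise. Play $\alpha F^\epsilon$ at trial $t-1$, play $\beta f^\epsilon$ at trial $t$, and play zero at the other trials.

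By (5), the final state does not depend on $u$. The variation of the block is at most $6r^2=54n$.

The signs $\alpha,\beta,\epsilon$ are independent and uniform. The prediction at trial $t-1$ is fixed, and the prediction at trial $t$ depends only on $\alpha$ and $\epsilon$. Thus the learner's expected loss is zero.

The sum of the costs in the block has mean zero and can be written as
$$Y+\mathbf 1\{\alpha=\beta=1\}\operatorname{sign}(\Delta^\top u)\,\Delta.\tag{6}$$
Here $Y=\frac12(F^++f^++F^-+f^-)$ if $\alpha=\beta=1$, and $Y=\alpha F^{\epsilon'}+\beta f^{\epsilon'}$ otherwise. So $Y$ depends only on the coins, and $\|Y\|\le6\sqrt n$. The second term of (6) has mean zero, and therefore so does $Y$.

**Other blocks.** Draw the path of Lemma 1, and put $X_t=(\operatorname{Re}W_t)e_1$ and $\xi_t=X_t-X_{t-1}$. For $2\le t\le n$, Lemma 2 supplies a vector $w_t$, chosen as a function of $(X_{t-1},\xi_t)$, such that
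$$H_t(X_{t-1},\xi_t+w_t)=R_t(X_t),\qquad\|w_t\|\le1/n.$$
These corrections may be predictable, so we cancel their means $\bar w_t=\mathbb E[w_t\mid W_{t-1}]$ by an occasional larger step.

Play $\xi_1$ at trial $1$. At each trial $t=2,\dots,n$, use an independent coin:

- with probability $1-1/n$, play $\xi_t+w_t$;
- with probability $1/n$, play $-(n-1)\bar w_t$ and *abort*, filling the rest of the block with zeros.

The cost at trial $n+1$ is zero.

The first cost has mean zero. For $2\le t\le n$, condition on $W_{t-1}$ and on there having been no earlier abort. The state is then $R_{t-1}(X_{t-1})$, so the prediction is fixed. By Lemma 1, $\xi_t$ has conditional mean zero. The conditional mean of the cost is therefore
$$(1-1/n)\bar w_t-\tfrac1n(n-1)\bar w_t=0.$$
Thus the learner's expected loss is zero, and the sum $Y$ of the costs in the block has mean zero. Also $\|Y\|\le\sqrt n+2\le6\sqrt n$.

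The costs played before any abort have norm at most $2$ and variation at most $2\cdot3+2n(2/n)^2\le7$. An abort cost has norm at most $1$, so the return to zero adds at most $3^2+1$. The variation of the block is at most $17$.

No abort occurs with probability $(1-1/n)^{n-1}\ge1/3$, independently of the path. In that case $\|Y-X_n\|\le1$. By Lemma 1 and $n\ge16$,
$$\mathbb E(e_1^\top Y)^2\ge\tfrac13\big(\sqrt n/2-1\big)^2\ge n/48.\tag{7}$$

**The whole sequence.** Play the blocks in order. Stop after $N$ blocks or after $N/n$ leaky blocks, whichever comes first, and play zeros afterwards. Every block ends with a zero cost, so the total variation is always at most
$$17N+54n\cdot N/n=71N.$$
The learner's expected loss is zero, and hence $\mathbb E[\mathrm{regret}]=\mathbb E\|F_T\|$.

Write $F_T=M+A(u)$, where $M$ is the sum of the vectors $Y$ and $A(u)$ is the sum of the second terms in (6). Given the coins, $M$ is fixed and $A$ is an odd function of $u$. Let $J$ be the number of leaky blocks played.

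*Case 1: $\mathbb EJ\ge N/(2n)$.* We have $\mathbb E[u^\top M]=0$, and every $\Delta$ has norm at least $1/(2n)$. By (3) and $N=dn^5$,
$$\mathbb E\|F_T\|\ge\mathbb E[u^\top A(u)]\ge\frac N{2n}\cdot\frac14\cdot\frac1{2n\sqrt{3d}}=\frac{\sqrt{nN}}{16\sqrt3}.$$

*Case 2: $\mathbb EJ<N/(2n)$.* By Markov's inequality, $J<N/n$ with probability at least $1/2$. On that event all $N$ blocks are played, and at least $N/2$ of them are not leaky.

The variable $e_1^\top M$ is a sum of $N$ martingale differences bounded by $6\sqrt n$. By (7), its second moment is at least $nN/192$. Integrating Azuma's inequality shows that its fourth moment is at most $16(36nN)^2$. Jensen's inequality over $u$ and then (2) give
$$\mathbb E\|F_T\|\ge\mathbb E|e_1^\top M|=\Omega(\sqrt{nN}).$$

In both cases, some realization has regret $\Omega(\sqrt{nN})$. In the original units this is $\Omega(\sqrt{nV})=\Omega((T/d)^{1/12}\sqrt V)$. ∎

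### 2.3 An FTRL Algorithm with One Extra Register

We now show that the number of registers in Theorem 2 cannot be increased. As in the improved FTRL algorithm of Yang et al. (2011), the search points follow FTRL and each decision is a step away from a search point. We store only $k$ coordinates of this step, and lengthen it to make up for the others.

Stepping along a hint by an amount adapted to the boundary appears in Dekel et al. (2017) and Bhaskara et al. (2020). Comparing coordinates read at different times appears in Chiang et al. (2013), who store a full gradient estimate.

For $\theta_t\in\mathbb R^d$, define
$$\rho_t=\sqrt{1+\|\theta_t\|^2},\qquad z_t=\frac{\theta_t}{\rho_t},\qquad\nu_t=\frac{(\theta_t,1)}{\rho_t},\qquad A_t=\frac{(I-\nu_t\nu_t^\top)E}{\sqrt{\rho_t}},$$
where $E:\mathbb R^d\to\mathbb R^{d+1}$ appends a zero coordinate. Note that $\|A_t\|\le1$.

Split the coordinates of $\mathbb R^{d+1}$ into $q=\lceil(d+1)/k\rceil$ groups of size at most $k$. For every integer $t$, let $P_t$ be the projection onto group $t\bmod q$.

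> **Algorithm 1: FTRL with $k$ extra registers**
>
> **Input:** $\eta>0$. **Initialization:** $\theta_0=0$ and $y_0=0$.
>
> For $t=1,\dots,T$:
> 1. Predict $x_t=z_{t-1}-A_{t-1}^\top y_{t-1}$.
> 2. Receive $c_t$. Compute $g_t=\nabla c_t(z_{t-1})$ and $v_t=A_{t-1}g_t$.
> 3. Store $\theta_t=\theta_{t-1}-\eta g_t$ and $y_t=8q\eta P_tv_t$.

The points $z_t$ are the FTRL iterates for the regularizer $-\eta^{-1}\sqrt{1-\|x\|^2}$. The state consists of $\theta_t$ and at most $k$ coordinates of $y_t$. It is a continuous function of $\theta_{t-1}$ and $g_t$.

**Theorem 3.** *Let $c_1,\dots,c_T$ be convex on $\mathcal B$, with $L$-Lipschitz gradients of norm at most $G$, and suppose that $\mathrm{EVAR}_T\le V$. With $1/\eta=q\big(4\sqrt V+32(L+G)\big)$, Algorithm 1 predicts in $\mathcal B$ and*
$$\mathrm{regret}\le\Big\lceil\frac{d+1}k\Big\rceil\Big(8\sqrt V+32(L+G)\Big).$$

**Remark:** Take $k=1$. Together with Theorem 2, this shows that $d+1$ is the least number of registers for which the regret on $\mathcal C(T,V)$ can be bounded independently of $T$. With $k=\lceil\varepsilon d\rceil$ for a fixed $\varepsilon>0$, the bound is also independent of the dimension.

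The proof uses the following lemma, proved in Appendix A. Put $v_t=0$ for $t\le0$, and
$$S=\sum_{t=1}^T\|v_t\|^2,\qquad D=\sum_{t=1}^T\|v_t-v_{t-1}\|^2.$$
Neither $\theta_t$ nor $v_t$ depends on the vectors $y_t$.

**Lemma 3.** *Let the costs be as in Theorem 3, and let $\eta G\le1/4$. Then $\|v_t\|\le2G/\sqrt{\rho_t}$ and*
$$D\le2V+18\eta^2(L+G)^2S.\tag{8}$$
*For any vectors $y_t$ with $y_0=0$ and $\|y_t\|\le1/(2\sqrt{\rho_t})$, the predictions in step 1 lie in $\mathcal B$ and*
$$\mathrm{regret}\le\frac1\eta+\eta S-\sum_{t=1}^Tv_t^\top y_{t-1}+\frac L2\sum_{t=1}^T\|y_{t-1}\|^2.\tag{9}$$

*Proof of Theorem 3.* Let $\gamma=8q\eta$. Then $\gamma(L+G)\le1/4$, so $\|y_t\|\le\gamma\|v_t\|\le1/(2\sqrt{\rho_t})$ and Lemma 3 applies. We have
$$2v_t^\top P_{t-1}v_{t-1}\ge\|P_{t-1}v_t\|^2+\|P_{t-1}v_{t-1}\|^2-\|v_t-v_{t-1}\|^2.$$
Since $L\gamma\le1$, the middle term absorbs the last sum in (9). With $S'=\sum_{t=1}^T\|P_{t-1}v_t\|^2$, we get
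$$\mathrm{regret}\le1/\eta+\eta S-4q\eta S'+4q\eta D.\tag{10}$$

Any $q$ consecutive projections are mutually orthogonal and sum to the identity. By Cauchy–Schwarz,
$$\begin{aligned}\|v_t\|^2&\le2\sum_{j=0}^{q-1}\|P_{t-j-1}v_{t-j}\|^2+2\sum_{j=0}^{q-1}\|P_{t-j-1}(v_t-v_{t-j})\|^2\\&\le2\sum_{j=0}^{q-1}\|P_{t-j-1}v_{t-j}\|^2+2q\sum_{i=0}^{q-1}\|v_{t-i}-v_{t-i-1}\|^2.\end{aligned}$$
Summing over $t$ gives $S\le2qS'+2q^2D$. Substituting this into (10) and then using (8),
$$\mathrm{regret}\le\frac1\eta-\eta S+8q^2\eta D\le\frac1\eta+16q^2\eta V-\eta S\big(1-144q^2\eta^2(L+G)^2\big).$$
The bracket is positive and $16q^2\eta V\le4q\sqrt V$, which proves the theorem. ∎

## 3 Conclusions and Open Problems

One continuously updated sequence cannot give a regret bound by sequential variation. On the ball, one sequence and one more real number can. If the learner keeps the cumulative cost and its extra information is counted in bits, a bound independent of both $d$ and $T$ requires $\Omega(d)$ bits, and $O(d)$ bits suffice.

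The threshold $d+1$ and the rate in Theorem 1 are sharp. We do not claim this for the exponent $1/12$ in Theorem 2. For fixed $d$ and $V=1$, the best regret with $d$ registers lies between the orders $T^{1/12}$ and $T^{1/2}$.

We also do not know whether the factor $d/k$ in Theorem 3 is necessary, because the degree argument of Lemma 2 does not apply with more than $d$ registers. Finally, our upper bounds use the geometry of the ball and a bound on the gradients, whereas (1) needs neither. Extending them to every convex decision set is open.

## References

- J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- A. Bhaskara, A. Cutkosky, R. Kumar and M. Purohit. Online learning with imperfect hints. ICML, 2020.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu. Online optimization with gradual variations. COLT, 2012.
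- C.-K. Chiang, C.-J. Lee and C.-J. Lu. Beating bandits in gradually evolving worlds. COLT, 2013.
- K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.
- O. Dekel, A. Flajolet, N. Haghtalab and P. Jaillet. Online learning with a hint. NeurIPS, 2017.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.
- J. Duchi, M. Jordan and M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
- E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.
- C. Guzmán, N. Mehta and A. Mortazavi. Best-case lower bounds in online learning. NeurIPS, 2021.
- E. Hazan and S. Kale. Extracting certainty from uncertainty: regret bounded by variation in costs. *Machine Learning*, 2010.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.
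- E. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Mathematical Programming*, 2020.
- B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.
- T. Yang, M. Mahdavi, R. Jin and S. Zhu. Regret bound by variation for online convex optimization. arXiv:1111.6337, 2011.
- T. Yang, M. Mahdavi, R. Jin and S. Zhu. Regret bounded by gradual variation for online convex optimization. *Machine Learning*, 2014.
- P. Zhao, Y.-J. Zhang, L. Zhang and Z.-H. Zhou. Adaptivity and non-stationarity: problem-dependent dynamic regret for online convex optimization. *JMLR*, 2024.
- Y. Zhao, Y.-H. Yan, K. Y. Levy and P. Zhao. Gradient-variation online adaptivity for accelerated optimization with Hölder smoothness. arXiv:2511.02276, 2025.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.
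- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A: Proof of Lemma 3

We have $\rho_t\ge1$ and $|\rho_t-\rho_{t-1}|\le\eta G\le1/4$. Therefore $\|v_t\|\le G/\sqrt{\rho_{t-1}}\le2G/\sqrt{\rho_t}$.

Consider the vector $\rho_t\nu_t=\rho_{t-1}\nu_{t-1}-\eta Eg_t$. Its component along $\nu_{t-1}$ is
$$\kappa=\rho_{t-1}-\eta g_t^\top z_{t-1}\ge\tfrac34\rho_{t-1},$$
and its orthogonal component has length $\eta\sqrt{\rho_{t-1}}\|v_t\|$. So the angle $\psi$ between $\nu_t$ and $\nu_{t-1}$ satisfies $\psi\le\tan\psi\le\frac43\eta\|v_t\|$.

**Proof of (8).** We have $\|z_t-z_{t-1}\|\le\psi$, and $\nu_t\nu_t^\top-\nu_{t-1}\nu_{t-1}^\top$ has operator norm $\sin\psi$. Hence
$$\|A_tg_t-v_t\|\le G\psi+\big|\sqrt{\rho_{t-1}/\rho_t}-1\big|\,\|v_t\|\le3\eta G\|v_t\|.$$
Let $\delta_t=\|\nabla c_t(z_{t-1})-\nabla c_{t-1}(z_{t-1})\|$. Smoothness gives $\|g_{t+1}-g_t\|\le\delta_{t+1}+L\psi$, so
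$$\|v_{t+1}-v_t\|\le\delta_{t+1}+3\eta(L+G)\|v_t\|.$$
Also $\|v_1\|\le\delta_1$. Squaring and summing proves (8).

**Feasibility.** Put $h=\rho_t^{-1/2}(I-\nu_t\nu_t^\top)y_t$. Then $h\perp\nu_t$ and $\|h\|\le1/(2\rho_t)$. The point $x_{t+1}$ consists of the first $d$ coordinates of $\nu_t-h$. Thus
$$\|x_{t+1}\|^2=1+\|h\|^2-(1/\rho_t-h_{d+1})^2\le1.$$

**Proof of (9).** The decomposition of $\rho_t\nu_t$ above gives
$$\rho_t\le\kappa+\frac{\eta^2\rho_{t-1}\|v_t\|^2}{2\kappa}\le\rho_{t-1}-\eta g_t^\top z_{t-1}+\eta^2\|v_t\|^2.$$
Sum over $t$, and use $\rho_0=1$ and $\rho_T\ge\theta_T^\top x$ for $x\in\mathcal B$. This yields
$$\sum_{t=1}^Tg_t^\top(z_{t-1}-x)\le1/\eta+\eta S.$$
By smoothness and convexity,
$$c_t(x_t)-c_t(x)\le g_t^\top(z_{t-1}-x)+g_t^\top(x_t-z_{t-1})+\tfrac L2\|x_t-z_{t-1}\|^2.$$
The middle term equals $-v_t^\top y_{t-1}$, and $\|x_t-z_{t-1}\|\le\|y_{t-1}\|$. Summing proves (9). ∎

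## Appendix B: A Randomized Algorithm with $b$ Extra Bits

We prove the upper bound in Theorem 1 by changing the choice of $y_t$ in Algorithm 1. Here $L=0$, $G=1$ and $\theta_t=-\eta F_t$.

The choice $y_t=0$ with $\eta=1/(4\sqrt T)$ uses no bits. By (9) and $S\le T$, its regret is at most $5\sqrt T$.

Now let $b\ge1$. We may assume $b\le d+1$, since further bits can be ignored and $V\ge1$. Set
$$1/\eta=2\sqrt V+28\sqrt{(d+1)/b}.$$
We use an unbiased encoding by random half-spaces, in the manner of Duchi et al. (2013).

The vector $h_t=\sqrt{\rho_t}\,v_t/2$ has norm at most $1$. Using the seed, draw a unit vector $\hat h_t$ with mean $h_t$, supported on two antipodal points. Independently, draw uniformly random orthonormal vectors $u_1,\dots,u_b\in\mathbb R^{d+1}$. The message for trial $t+1$ consists of the signs $\epsilon_j=\operatorname{sign}(u_j^\top\hat h_t)$.

By rotational symmetry, $\mathbb E[\epsilon_ju_j\mid\hat h_t]=\mu\hat h_t$, where $\mu$ depends only on $d$. By (3), $\mu\ge1/\sqrt{3(d+1)}$. Set
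$$y_t=\frac{8\eta}{b\mu\sqrt{\rho_t}}\sum_{j=1}^b\epsilon_ju_j.$$
This vector is determined by $F_t$, the message and the seed. It satisfies
$$\mathbb Ey_t=4\eta v_t,\qquad\|y_t\|=\frac{8\eta}{\mu\sqrt{b\rho_t}}\le\frac1{2\sqrt{\rho_t}}.$$

For a fixed cost sequence the vectors $v_t$ are deterministic, and $2\sum_tv_t^\top v_{t-1}\ge S-D$. Taking expectations in (9), and using (8) with $\eta\le1/6$, we obtain
$$\mathbb E[\mathrm{regret}]\le\frac1\eta-\eta S+2\eta D\le\frac1\eta+4\eta V\le4\sqrt V+28\sqrt{\frac{d+1}b}.$$
The better of the two algorithms attains the rate in Theorem 1. ∎
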